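\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\seeproof}[1]{\noindent{\em Proof:} See Appendix~\ref{#1}.\qed}

\begin{document}
\title{\bf Nurse Staffing under Limited Independence:\\ A Size-Free Guarantee for Float Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much independence among nurse demands and absences is needed for float pools to deliver the savings that stochastic models predict. Such models assume mutual independence, while robust models that fix only marginal information can assign no value to cross-training. We prove that a bounded amount of independence closes this gap. If supplies and demands are integers no larger than $B$ and every $t=O(\epsilon^{-3/2}\log^{5/2}(2B/\epsilon))$ of them are independent, then the expected savings are within a factor $1\pm\epsilon$ of their value under mutual independence. The order $t$ does not depend on the number of units or pools, the pool structure, the costs, or the marginal distributions. The theorem holds for every transportation problem with such capacities and random nonnegative rewards, including maximum-weight bipartite matching with random vertices and edges. Consequently, optimal staffing levels and pool designs under independence are nearly optimal against all dependence of higher order, and the expected savings admit a deterministic polynomial-time approximation scheme for fixed $B$. A polynomial dependence on $1/\epsilon$ is necessary, and no size-free guarantee holds for general linear recourse.
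\end{abstract}

\section{Introduction}
Float pools are a standard protection against nurse shortages. A pool nurse is trained for several units and is sent to one of them after the patient census and the absences are known. This saves money when a bad day in one unit tends to be an ordinary day in the others. The value of a pool therefore rests on the \emph{joint} distribution of many random quantities.

Staffing models treat this distribution in two ways. Stochastic models take absences to be mutually independent~\cite{green,easton,wang}. This assumption concerns exponentially many joint events, and attendance records cannot confirm it. Ryu and Jiang~\cite{ryu} avoid it by specifying only supports and marginal moments, which may depend on the staffing levels, and guarding against every joint distribution consistent with them. Their worst case can make all units short at once, and cross-training may then save nothing (Example~\ref{ex:one}).

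Between these models lies a hierarchy. A distribution is \emph{$t$-wise independent} if every $t$ of its coordinates are independent. For fixed $t$, this restricts only polynomially many cross moments. It is much weaker than mutual independence, since such a distribution can be supported on a polynomial number of scenarios. How large must $t$ be before the predicted savings of the pools are guaranteed? One might expect the answer to grow with the hospital, because a single absence can set off a long chain of reassignments.

In this paper, we show that it does not. An order that is polynomial in $1/\epsilon$ and polylogarithmic in the largest single supply or demand determines the expected savings up to a factor $1\pm\epsilon$, for every pool structure. The guarantee is uniform over the marginals, so it also covers any dependence of absenteeism on staffing levels.

\subsection{Literature Review}
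Agrawal et al.~\cite{agrawal} introduced the correlation gap, which compares independence with the worst case under fixed marginals. That worst case is well understood for network and supermodular recourse~\cite{cmos,long}. Pairwise independence yields constant-factor guarantees for unions of events~\cite{rama} and for several classes of matroids~\cite{gupta}, but not for all matroids~\cite{dughmi}. Alon and Nussboim~\cite{alon} studied $t$-wise independent versions of the random graph $G(n,p)$. The process flexibility literature proves near-optimality of particular sparse designs~\cite{jordan,czz}, in some cases under correlated demands~\cite{li}. Our question concerns an arbitrary given structure and a ratio that tends to one.

Limited independence is known to approximate the expectations of halfspaces~\cite{dgjsv} and of constant-depth circuits~\cite{braverman}. Recent exponential lower bounds on the size of linear and semidefinite formulations~\cite{openai,kl,bi} are closer to our subject, and~\cite{bi} obtains them through bounded independence. For general formulations, the order needed grows with their size (Example~\ref{ex:lp}). Our Lemma~\ref{lem:pos}, which approximates a smoothed nonnegative function by a nonnegative polynomial, belongs to this circle of ideas, and we claim no priority for it. It uses the heat-smoothing method of Mendel and Naor~\cite{mn} and Eskenazis and Ivanisvili~\cite{ei}.

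Our other ingredient is related to stochastic matching, where one seeks a sparse subgraph that preserves the expected matching under independent failures. Near-optimal subgraphs are known for edge failures~\cite{bdh,azar,beh,weighted}, and models with random vertices are studied in~\cite{farhadi,acr}. The idea of controlling pairwise correlations between vertices comes from this literature. In particular, Behnezhad~\cite{beh} uses a bound on their total to obtain polynomial degree. Our Proposition~\ref{prop:sparse} applies this idea to dual prices, which gives both a primal and a dual certificate. To our knowledge, no earlier result shows that bounded independence determines the expected value of matching up to a factor $1\pm\epsilon$ on arbitrary bipartite graphs.

Our contributions are the following.
\begin{enumerate}
\item We prove a two-sided, relative, size-free comparison between $t$-wise and mutual independence for transportation problems (Theorem~\ref{thm:main}).
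\item We deduce that optimal staffing levels and pool designs under mutual independence are nearly optimal for the robust model of order $t$ (Theorem~\ref{thm:staff}).
\item We construct deterministically one scenario set of polynomial size that serves all staffing levels and pool structures under endogenous absenteeism (Proposition~\ref{prop:scen}).
\item We show that order $\Omega(\epsilon^{-2/3})$ is necessary (Proposition~\ref{prop:lower}).
\end{enumerate}
Section~\ref{sec:model} sets up the model, Section~\ref{sec:main} presents the main theorem and its ingredients, Section~\ref{sec:cons} draws the consequences, and Section~\ref{sec:limits} discusses the limits. The proofs are in the appendices.

\medskip\noindent{\bf Notation}: We write $[n]:=\{1,\dots,n\}$ and $[x]_+:=\max\{x,0\}$. Logarithms are natural, and every random variable has finite range.

\section{Nurse Staffing under Limited Independence}\label{sec:model}
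We use the model of~\cite{ryu}. There are $J$ units and $I$ pools, and the nurses of pool $i$ can work in the units of $P_i\subseteq[J]$. The manager schedules $w_j$ nurses in unit $j$ and $y_i$ in pool $i$, at positive wages $c^{\rm w}_j$ and $c^{\rm y}_i$. Of these, $\tilde w_j$ and $\tilde y_i$ attend. Unit $j$ needs $\tilde d_j$ nurses and pays $c^{\rm x}_j\ge0$ for each one still missing after the pool nurses are assigned. The operational cost is thus $V=\sum_jc^{\rm x}_j[\tilde d_j-\tilde w_j]_+-S$, where the \emph{savings of the pools} are
\begin{equation}\label{eq:savings}
S:=\max_{z\ge0}\Big\{\sum_{i}\sum_{j\in P_i}c^{\rm x}_jz_{ij}:\ \sum_{j\in P_i}z_{ij}\le\tilde y_i\ \ \forall i,\quad \sum_{i:\,j\in P_i}z_{ij}\le[\tilde d_j-\tilde w_j]_+\ \ \forall j\Big\}.
\end{equation}
Let $B$ be an integer upper bound on every $\tilde d_j$ and $y_i$.

The random coordinates are the pairs $(\tilde d_j,\tilde w_j)$ and the numbers $\tilde y_i$. Demand and absences within a unit may therefore be dependent in any way. Let $\mathcal D(w,y)$ be a nonempty ambiguity set defined by restrictions on the marginal law of each coordinate. The decision-dependent moment set of~\cite{ryu} is one example, and fully specified binomial attendance is another. Let $\mathcal D_t(w,y)$ consist of its $t$-wise independent members and $\mathcal D_\infty(w,y)$ of its product members. If $t$ exceeds the number of coordinates, $t$-wise independence means mutual independence. The robust cost of order $t$ is
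\[
C_t(w,y):=\sum_jc^{\rm w}_jw_j+\sum_ic^{\rm y}_iy_i+\sup_{\QQ\in\mathcal D_t(w,y)}\E_\QQ[V].
\]
Then $C_1\ge C_2\ge\dots\ge C_\infty$, and $C_1$ is the objective of~\cite{ryu}. The two ends of this chain can be far apart.

\begin{example}\label{ex:one}
Let each unit be short of one nurse with probability $\pi$ and fully staffed otherwise, with $c^{\rm x}_j=1$. One pool of $y=\pi J$ reliable nurses serves all units. Under mutual independence the expected savings are at least $y-\sqrt y/2$. If all shortages coincide, they are $\pi y$, which is also what $y$ nurses tied to distinct single units would save.
\end{example}

\section{Main Result: General Pool Structure}\label{sec:main}
We prove the comparison for a problem more general than~\eqref{eq:savings}. Let $\mathcal I$ and $\mathcal J$ be disjoint finite sets of supply and demand \emph{vertices}. A random vector $\xi$ has one coordinate $\xi_c$ for each $c\in\mathcal C:=\mathcal I\cup\mathcal J\cup(\mathcal I\times\mathcal J)$. Vertex $v$ has capacity $b_v(\xi_v)\in\{0,1,\dots,B\}$, and the pair $(i,j)$ has reward $r_{ij}(\xi_i,\xi_j,\xi_{ij})\ge0$. These functions are arbitrary, and a missing link is represented by a zero reward. Define
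\begin{equation}\label{eq:transport}
S(\xi):=\max_{z\ge0}\Big\{\sum_{i,j}r_{ij}z_{ij}:\ \sum_jz_{ij}\le b_i\ \ \forall i\in\mathcal I,\quad\sum_iz_{ij}\le b_j\ \ \forall j\in\mathcal J\Big\}.
\end{equation}
Problem~\eqref{eq:savings} is a case with constant pair coordinates $\xi_{ij}$. For $B=1$, problem~\eqref{eq:transport} is maximum-weight bipartite matching with random vertices, edges and weights.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1]$ and
\begin{equation}\label{eq:order}
t\ \ge\ C\,\epsilon^{-3/2}\log^{5/2}(2B/\epsilon).
\end{equation}
If $\QQ$ is a $t$-wise independent law of $\xi$ and $\PP$ is the product of its marginals, then
\[
(1-\epsilon)\,\E_\PP[S]\ \le\ \E_\QQ[S]\ \le\ (1+\epsilon)\,\E_\PP[S].
\]
\end{theorem}
\seeproof{apx:main}

\noindent{\bf Remark 1 (Modeling choices)} Each pool nurse may be treated as a separate supply vertex. Then $B$ need only bound the shortage of one unit, and independence is required only among $t$ nurses and units at a time. If a common factor such as weather is present, the theorem applies conditionally on that factor.

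\medskip
The proof replaces policies that perform well under $\PP$ by low-degree polynomials, whose expectations under $\PP$ and $\QQ$ agree. Each constraint then suffers a small error, and the number of constraints is unbounded. We therefore first show that the constraints which matter have total weight proportional to $\E_\PP[S]$.

From now on, $\E$, $\Cov$ and $\|\cdot\|_p$ refer to $\PP$ unless indicated otherwise, $\bar S:=\E[S]$, and all functions are defined on the support of $\PP$.

\subsection{Sparse Certificates}
A \emph{node} $k$ is a vertex together with a value of its coordinate at which the capacity $b_k$ is positive. Let $X_k$ indicate that this value occurs, and put $p_k:=\E X_k$. A \emph{link} $e$ consists of a supply node, a demand node and a value of their pair coordinate at which the reward $r_e$ is positive. We call its two ends $k$ and $\ell$. Let $Z_e$ indicate that the pair value occurs, and put $X_e:=X_kX_\ell Z_e$ and $p_e:=\E X_e$. For functions $z_e$ of $\xi$, we write $z(k):=\sum_{e\ni k}z_e$.

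\begin{proposition}\label{prop:sparse}
Suppose that $1\le r_e\le R$ for all links. Let $\sigma\in(0,1/10]$ and $K:=256B^2R^2\sigma^{-7}$.
\begin{enumerate}
\item[(a)] There are constants $\kappa_e\in[0,\min\{b_k,b_\ell\}]$ and functions $0\le z_e\le\kappa_eX_e$ such that $z(k)\le b_k$ for all $k$,
\[
\E\sum_er_ez_e\ge(1-7\sigma)\bar S,\qquad\text{and}\qquad\sum_ep_e\kappa_e\le K\bar S.
\]
\item[(b)] There are a set $H$ of links, constants $\theta_k\ge0$, and functions $\theta_kX_k\le\beta_k\le RX_k$ such that $\theta_k+\theta_\ell\ge(1-3\sigma)r_e$ for $e\notin H$, $\beta_k+\beta_\ell\ge r_eX_e$ for $e\in H$,
\[
\E\sum_kb_k\beta_k\le(1+5\sigma)\bar S,\qquad\text{and}\qquad\sum_{e\in H}p_e\le K\bar S.
\]
\end{enumerate}
\end{proposition}
\seeproof{apx:sparse}

Part (a) is a near-optimal assignment policy that uses little link capacity. Part (b) is a near-optimal system of prices in which deterministic floors $\theta_k$ nearly satisfy all dual constraints outside the small set $H$.

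\subsection{Low-Degree Policies}
Every function has an orthogonal decomposition $f=\sum_{U\subseteq\mathcal C}f^{=U}$, where $f^{=U}$ depends only on $\xi_U$ and has mean zero in each of those coordinates~\cite[Chapter 8]{od}. Put $f^{\le d}:=\sum_{|U|\le d}f^{=U}$. We say that $f$ has \emph{degree} at most $d$ if $f=f^{\le d}$, or equivalently if it is a sum of functions of at most $d$ coordinates. The noise operator is
\[
T_sf:=\sum_Ue^{-s|U|}f^{=U}.
\]
For $s\ge0$, $T_sf(\xi)$ is the mean of $f$ after each coordinate is independently redrawn with probability $1-e^{-s}$. Hence $T_s$ preserves nonnegativity and increases neither degrees nor norms. It is self-adjoint, and $T_sT_{s'}=T_{s+s'}$.

\begin{lemma}\label{lem:pos}
For $\sigma,\delta\in(0,1]$ there is an integer $D=D(\sigma,\delta)=O(\sigma^{-3/2}\log^{5/2}(2/\delta))$ such that, on any finite product space, every $f$ with $0\le f\le1$ admits a function $q\ge0$ of degree at most $D$ with $\|T_\sigma f-q\|_2\le\delta$.
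\end{lemma}
\seeproof{apx:pos}

The map $f\mapsto q$ is not linear, so it does not preserve flow balance. We use instead the linear, self-adjoint operator
\[
Af:=(T_\sigma f)^{\le D+3}.
\]
It almost preserves nonnegativity under $\QQ$, even on rare events.

\begin{lemma}\label{lem:A}
Let $t\ge2D+9$ and $M\ge0$, and let $X$ be one of the indicators $X_k$ or $X_e$.
\begin{enumerate}
\item[(i)] If $0\le f\le MX$, then $\E_\QQ[-Af]_+\le27\delta M\,\E X$.
\item[(ii)] If $0\le f\le M$, then $\E_\QQ\big(X[-Af]_+\big)\le27\delta M\,\E X$.
\end{enumerate}
\end{lemma}
\seeproof{apx:A}

Applying $A$ to the two certificates proves the theorem for rewards of bounded ratio. The large constant $K$ affects the order only through $\log(1/\delta)$.

\begin{proposition}\label{prop:bounded}
In the setting of Proposition~\ref{prop:sparse}, put $\gamma:=\sigma/(BRK)$ and $\delta:=\gamma^2/(54B)$. If $t\ge2D(\sigma,\delta)+9$, then $|\E_\QQ[S]-\bar S|\le19\sigma\bar S$.
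\end{proposition}
\seeproof{apx:bounded}

\subsection{Arbitrary Rewards}
For $0\le a<a'$, let $S[a,a']$ be the value of~\eqref{eq:transport} when every reward $r\le a$ is replaced by $0$ and every reward $r>a$ by $\min\{r,a'\}$. The next lemma removes the dependence on $R$. Its exchange argument is in the spirit of the weight reduction of Bernstein et al.~\cite{bern}.

\begin{lemma}\label{lem:weights}
Let $\sigma\in(0,1/10]$ and $a_m:=\sigma^{-m}$ for $m\in\mathbb Z$. In every scenario,
\[
\Big|S-\sum_m\big(S[a_{m-1},a_{m+1}]-S[a_{m-1},a_m]\big)\Big|\le12\sigma S\qquad\text{and}\qquad\sum_mS[a_{m-1},a_{m+1}]\le7S.
\]
\end{lemma}
\seeproof{apx:weights}

\section{Staffing and Nurse Pool Design}\label{sec:cons}
We return to the model of Section~\ref{sec:model}. Let $\Gamma$ be an upper bound on the ratios $c^{\rm x}_j/c^{\rm y}_i$. For the five-unit system calibrated in~\cite{ryu}, one can take $\Gamma=2.7$. A \emph{plan} is a pool structure together with staffing levels.

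\begin{theorem}\label{thm:staff}
If $t$ satisfies~\eqref{eq:order}, then every plan satisfies
\[
C_\infty\ \le\ C_t\ \le\ C_\infty+\epsilon\,\Gamma\sum_ic^{\rm y}_iy_i .
\]
Hence, within any family of plans, a minimizer of $C_\infty$ minimizes $C_t$ up to a factor $1+\epsilon\Gamma$.
\end{theorem}
\seeproof{apx:cons}

The family may encode a budget on cross-training. A design that meets a cost target under mutual independence therefore nearly meets it under $t$-wise independence, and the excess is at most a fraction $\epsilon\Gamma$ of the pool wages.

The two-sided bound also has a computational use. Direct evaluation of the independent model enumerates exponentially many attendance scenarios, an obstacle discussed in~\cite{easton,ryu}. By Theorem~\ref{thm:main}, any small $t$-wise independent sample space can replace them.

\begin{proposition}\label{prop:scen}
Fix $\epsilon$ and $B$, and let the marginals be given explicitly by rational probabilities.
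\begin{enumerate}
\item[(a)] A deterministic polynomial-time algorithm computes $\E_\PP[S]$ in~\eqref{eq:transport} within a factor $1\pm\epsilon$.
\item[(b)] Suppose that the law of each unit and pool coordinate is given for each of its staffing levels. One can compute in deterministic polynomial time a weighted scenario set that estimates $C_\infty$ within $\epsilon\Gamma\sum_ic^{\rm y}_iy_i$, simultaneously for all $(w,y)$ and all sets $P_1,\dots,P_I$. For a given structure, the estimate is minimized by a mixed-integer linear program of polynomial size whose integer variables encode only the staffing decisions.
\end{enumerate}
\end{proposition}
\seeproof{apx:cons}

\section{Limits of the Guarantee}\label{sec:limits}
The order must grow polynomially in $1/\epsilon$, even with full flexibility and equal costs.

\begin{proposition}\label{prop:lower}
For every $m\ge2$ there are an instance of~\eqref{eq:savings} with $B=1$ and a $(2m-1)$-wise independent law $\QQ$ such that $\E_\QQ[S]\le(1-\frac18m^{-3/2})\,\E_\PP[S]$.
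\end{proposition}
\seeproof{apx:lower}

The absence of the system size from~\eqref{eq:order} is a property of transportation problems that general linear recourse does not share.

\begin{example}\label{ex:lp}
Let $\PP$ be uniform on $\{-1,1\}^n$. Appendix~\ref{apx:cons} gives a $t$-wise independent $\QQ$ with the same marginals whose support $\Omega$ has at most $(2n+1)^t$ points. The recourse cost $\min\{x:x\ge\omega^\top\xi\ \ \forall\omega\in\Omega\}$ has mean $n$ under $\QQ$. Under $\PP$, its mean is at most $\sqrt{2tn\log(2n+1)}$ by the sub-Gaussian maximal inequality. No fixed $t$ gives a bounded ratio.
\end{example}

\section{Conclusions}
We showed that the expected savings of any float pool structure are determined, up to a small relative error, by independence of an order that does not grow with the hospital. Mutual independence can thus be weakened to a condition on small groups of nurses and units at little cost. The constant $C$ in our proof is large, so the result is a structural guarantee and does not prescribe a numerical order for a small hospital. Two questions remain open: the exact exponent of $1/\epsilon$, which lies between $2/3$ and $3/2$, and whether the logarithmic dependence on $B$ can be removed.

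\appendix
\section{Proof of Proposition~\ref{prop:sparse}}\label{apx:sparse}
\noindent{\bf Step 1 (An auxiliary problem).} Put $\eta:=\sigma/R$ and $\lambda:=2/K$. Over constants $\kappa_e\ge0$ and functions $0\le x_e\le\kappa_eX_e$, maximize
\[
\E\Big[\sum_er_ex_e-\frac1{2\eta}\sum_k[x(k)-b_k]_+^2\Big]-\lambda\sum_ep_e\kappa_e .
\]
The problem is finite-dimensional with compact superlevel sets, so we may fix a maximizer. Define
\[
\alpha_k:=[x(k)-b_k]_+/\eta,\qquad g_e:=X_e[r_e-\alpha_k-\alpha_\ell]_+,\qquad W:=\E\sum_er_ex_e .
\]
Perturbing one $x_e$ in one scenario gives
\begin{equation}\label{eq:cs}
x_e>0\ \Rightarrow\ \alpha_k+\alpha_\ell\le r_e,\qquad x_e<\kappa_eX_e\ \Rightarrow\ \alpha_k+\alpha_\ell\ge r_e .
\end{equation}
Raising $\kappa_e$, and raising $x_e$ by the same amount wherever $g_e>0$, gives
\begin{equation}\label{eq:viol}
\E g_e\le\lambda p_e .
\end{equation}
Scaling $(x,\kappa)$ by a factor near $1$, and using $x(k)\ge b_k$ when $\alpha_k>0$, gives
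\begin{equation}\label{eq:scale}
W=\E\sum_k\alpha_kx(k)+\lambda\sum_ep_e\kappa_e\ \ge\ \E\sum_kb_k\alpha_k+\lambda\sum_ep_e\kappa_e .
\end{equation}
If $\alpha_k>0$, some link at $k$ carries flow, so~\eqref{eq:cs} yields $\alpha_k\le RX_k$. Therefore $x(k)\le b_k+\sigma\le(1+\sigma)b_k$. The policy $x/(1+\sigma)$ is feasible, and $W\le(1+\sigma)\bar S$.

\medskip\noindent{\bf Step 2 (Sensitivity of the prices).} Each link involves three coordinates. Let $\zeta_c$ be the total of $x_e$ over the links that involve coordinate $c$. Then $\zeta_c\le2B$, and $\sum_c\E\zeta_c\le3W$ because $r_e\ge1$. Suppose that $\xi$ and $\xi'$ differ only in coordinate $c$, and mark values at $\xi'$ by primes. We claim that
\begin{equation}\label{eq:sens}
\eta\sum_k|\alpha_k-\alpha'_k|\le2(\zeta_c+\zeta'_c).
\end{equation}
Let $\tau_k\in\{-1,0,1\}$ be the sign of $\alpha_k-\alpha'_k$. Since $[\cdot]_+$ is nondecreasing and $1$-Lipschitz,
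\[
\eta\sum_k|\alpha_k-\alpha'_k|\le\sum_k\tau_k\big(x(k)-x'(k)\big)=\sum_e(\tau_k+\tau_\ell)(x_e-x'_e).
\]
The links involving $c$ contribute at most $2(\zeta_c+\zeta'_c)$. Any other link has $X_e=X'_e$. If $\tau_k+\tau_\ell>0$, then $\alpha_k+\alpha_\ell>\alpha'_k+\alpha'_\ell$. This forces $x_e\le x'_e$, for otherwise~\eqref{eq:cs} would give $\alpha_k+\alpha_\ell\le r_e\le\alpha'_k+\alpha'_\ell$. The case $\tau_k+\tau_\ell<0$ is symmetric. These links thus contribute at most zero, which proves~\eqref{eq:sens}.

\medskip\noindent{\bf Step 3 (Few links escape the floors).} Let $\theta_k$ be the least number with $\PP(\alpha_k\le\theta_k\mid X_k=1)\ge\sigma$, and define
\[
H:=\{e:\theta_k+\theta_\ell<r_e-3\sigma\},\qquad G_k:=\min\{1,[\alpha_k-\theta_k]_+/\sigma\},\qquad F_k:=X_k-G_k .
\]
Then $0\le F_k\le X_k$ and $\E F_k\ge\sigma p_k$. For $e\in H$, the inequality $Z_eF_kF_\ell>0$ implies $g_e>\sigma$. By~\eqref{eq:viol}, $\E[Z_eF_kF_\ell]\le\lambda p_e/\sigma\le\sigma^2p_e/2$. Hence, for $e\in H$,
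\begin{equation}\label{eq:crit}
\tfrac12\sigma^2p_e\le\E Z_e\,\E F_k\,\E F_\ell-\E[Z_eF_kF_\ell]=-\E Z_e\,\Cov(F_k,F_\ell)-\Cov(Z_e,F_kF_\ell).
\end{equation}
Put $L:=R/\sigma^2$. By~\eqref{eq:sens}, a change in coordinate $c$ gives $\sum_k|G_k-G'_k|\le2L(\zeta_c+\zeta'_c)\le8BL$.

Number the coordinates, and let $\xi^U$ be $\xi$ with the coordinates in $U$ taken from one fixed independent copy. We use the identity (see~\cite{chat})
\[
\Cov(f,g)=\tfrac12\sum_c\E\Big[\big(f(\xi)-f(\xi^{\{c\}})\big)\big(g(\xi^{[c-1]})-g(\xi^{[c]})\big)\Big].
\]
It follows by telescoping $g(\xi)-g(\xi^{\mathcal C})$ and exchanging the two copies of coordinate $c$ in the $c$th term. Apply it to $f=F_k$ and $g=F_\ell$, take absolute values, and sum over all supply nodes $k$ and demand nodes $\ell$. The $c$th term becomes a product of two total changes, one for each side. Each is at most $2+8BL\le10BL$. On at least one side the indicators of the nodes do not depend on coordinate $c$, and the total change on that side has mean at most $4L\,\E\zeta_c$. Therefore
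\[
\sum_{k,\ell}|\Cov(F_k,F_\ell)|\le\tfrac12\cdot10BL\cdot4L\cdot3W=60BL^2W .
\]
Next, let $c$ be the pair coordinate of $e$ and take $\xi'=\xi^{\{c\}}$. Since $Z_e$ is independent of $\xi'$,
\[
|\Cov(Z_e,F_kF_\ell)|=\big|\E[Z_e(F_kF_\ell-F'_kF'_\ell)]\big|\le2L\,\E[X_e(\zeta_c+\zeta'_c)].
\]
At most one link with pair coordinate $c$ is present at a time, so these terms sum to at most $4LW$. Finally, the numbers $\E Z_e$ of the links with given ends sum to at most $1$. Summing~\eqref{eq:crit} over $H$ gives
\begin{equation}\label{eq:H}
\sum_{e\in H}p_e\le128BR^2\sigma^{-6}W=\frac{\sigma W}{B\lambda}\le K\bar S .
\end{equation}

\noindent{\bf Step 4 (The certificates).} For a demand node, let $\beta_k:=X_k\max\{\alpha_k,\theta_k\}$. For a supply node, let
\[
\beta_k:=\min\Big\{R,\ X_k\max\{\alpha_k,\theta_k\}+\sum_{e\in H,\,e\ni k}g_e\Big\}.
\]
The pointwise conditions in (b) hold by construction, using $r_e\ge1$ for $e\notin H$. Since $\PP(\alpha_k<\theta_k\mid X_k=1)<\sigma$, we have $\E\alpha_k\ge(1-\sigma)p_k\theta_k$ and
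\[
\E[X_k\max\{\alpha_k,\theta_k\}]\le\E\alpha_k+\sigma p_k\theta_k\le\E\alpha_k/(1-\sigma).
\]
By~\eqref{eq:viol}, \eqref{eq:scale} and~\eqref{eq:H},
\[
\E\sum_kb_k\beta_k\le\frac W{1-\sigma}+\sigma W\le(1+3\sigma)W\le(1+5\sigma)\bar S .
\]
This proves (b).

The prices $\beta/(1-3\sigma)$ are dual feasible for~\eqref{eq:transport} in every scenario. Thus $(1-3\sigma)\bar S\le(1+3\sigma)W$, and $W\ge(1-6\sigma)\bar S$. Let $z:=x/(1+\sigma)$ and replace $\kappa_e$ by $\min\{\kappa_e,b_k,b_\ell\}$. The expected reward of $z$ is at least $(1-7\sigma)\bar S$, and~\eqref{eq:scale} gives $\sum_ep_e\kappa_e\le W/\lambda\le K\bar S$. This proves (a).\qed

\section{Proof of Lemma~\ref{lem:pos}}\label{apx:pos}
We begin with a heat-smoothing estimate. On the uniform cube it follows by duality from~\cite[Theorem 11]{ei}, up to the constant. We need arbitrary marginals and therefore include a proof. Its first step is the sector bound of~\cite{lp}.

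\begin{lemma}\label{lem:heat}
Let $\psi$ be real with $|\psi|\le1$, let $h\in(0,1]$, and let $d$ be a positive integer. There is a real $\phi$ of degree less than $d$ with $\|T_h\psi-\phi\|_4\le\exp(-d(h/6)^{3/2})$.
\end{lemma}
{\em Proof:} First, we show that $\|T_s\psi\|_4\le1$ for complex $s$ with $|\arg s|\le\pi/3$. Fix $|\vartheta|\le\pi/3$, and put $u:=T_{\tau e^{\mathrm i\vartheta}}\psi$ and $\Phi(x):=|x|^2x$. Let $u^c$ be the value of $u$ after coordinate $c$ is redrawn. The generator of $T_s$ is $-\sum_c(\mathrm{Id}-\E_c)$, where $\E_c$ averages over coordinate $c$. Hence
\[
\frac{d}{d\tau}\E|u|^4=-2\sum_c\E\,\mathrm{Re}\Big[e^{\mathrm i\vartheta}(u-u^c)\overline{(\Phi(u)-\Phi(u^c))}\Big].
\]
For complex $x_0,x_1$, write $\Delta:=x_1-x_0$ and $x_\nu:=x_0+\nu\Delta$. Then
\[
\Delta\,\overline{(\Phi(x_1)-\Phi(x_0))}=\int_0^1\big(2|x_\nu|^2|\Delta|^2+\bar x_\nu^2\Delta^2\big)\,d\nu .
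\]
After multiplication by $e^{\mathrm i\vartheta}$, the integrand has real part at least $(2\cos\vartheta-1)|x_\nu|^2|\Delta|^2\ge0$. So $\E|u|^4$ is nonincreasing in $\tau$.

Second, by duality, the $L^4$ distance from $T_h\psi$ to the functions of degree less than $d$ equals $\E[g\,T_h\psi]$ for some $g$ orthogonal to them with $\|g\|_{4/3}\le1$. The function $F(s):=\E[g\,T_s\psi]$ is a polynomial in $e^{-s}$ divisible by $e^{-ds}$, and $|F|\le1$ on the sector. The sector contains the segment from $2-\pi\mathrm i$ to $2+\pi\mathrm i$, so the polynomial is bounded by $1$ on the circle of radius $e^{-2}$. By the Schwarz lemma, $|F(s)|\le e^{-d}$ whenever $\mathrm{Re}\,s\ge3$.

Now consider $F(s)\exp(d(s/6)^{3/2})$ on $\{|\arg s|\le\pi/3,\ |s|\le6\}$. On the two rays the exponent is purely imaginary, and on the arc $\mathrm{Re}\,s\ge3$. The modulus is therefore at most $1$ on the boundary, and hence at $s=h$.\qed

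\noindent{\em Proof of Lemma~\ref{lem:pos}:} Let $N:=\lceil\log(2/\delta)\rceil$ and $T:=T_{\sigma/N}$. Define
\[
f_0:=f,\qquad f_{m+1}:=Tf_m-\big(T\sqrt{f_m}\big)^2 .
\]
The value $f_{m+1}(\xi)$ is the variance of $\sqrt{f_m}$ under the redrawing. A variable with values in $[0,a]$ has variance at most $a^2/4$, so $0\le f_m\le4^{-m}$ by induction. Telescoping gives
\[
T_\sigma f=f_N+\sum_{m=0}^{N-1}T^{N-1-m}\Big[\big(T\sqrt{f_m}\big)^2\Big].
\]
Let $d:=\lceil(6N/\sigma)^{3/2}\log(6N/\delta)\rceil$. Lemma~\ref{lem:heat} provides $\phi_m$ of degree less than $d$ with $\|T\sqrt{f_m}-\phi_m\|_4\le\delta/(6N)$. Then $\|T\sqrt{f_m}+\phi_m\|_4\le3$, and H\"older's inequality gives $\|(T\sqrt{f_m})^2-\phi_m^2\|_2\le\delta/(2N)$. The function $q:=\sum_mT^{N-1-m}[\phi_m^2]$ is nonnegative, has degree at most $D:=2d$, and satisfies $\|T_\sigma f-q\|_2\le4^{-N}+\delta/2\le\delta$.\qed

\section{Proof of Lemma~\ref{lem:A}}\label{apx:A}
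Let $N$ be the set of at most three coordinates that define $X$. Write $f=\sum_a\mathbf 1_af_a$, where $\mathbf 1_a$ indicates $\xi_N=a$ and $f_a$ is a function of the other coordinates. Put $M_a:=\max f_a$. By Lemma~\ref{lem:pos}, $T_\sigma f_a=q_a+u_a$, where $q_a\ge0$ has degree at most $D$, $\|u_a\|_2\le\delta M_a$, and neither depends on $\xi_N$. Therefore
\[
Af=\sum_a(T_\sigma\mathbf 1_a)\,q_a+\sum_a\sum_{U\subseteq N}e^{-\sigma|U|}\,\mathbf 1_a^{=U}\,u_a^{\le D+3-|U|}.
\]
The first sum is nonnegative. Under $\QQ$ and given $\xi_N$, the other coordinates are $(2D+6)$-wise independent with unchanged marginals. Each truncation of $u_a$ above thus has the same conditional second moment as under $\PP$, which is at most $(\delta M_a)^2$. Moreover,
\[
\sum_{U\subseteq N}|\mathbf 1_a^{=U}|\le\prod_{c\in N}\big(\mathbf 1\{\xi_c=a_c\}+2\PP(\xi_c=a_c)\big)=:\chi_a .
\]
It follows that $\E_\QQ\big([-Af]_+\mid\xi_N\big)\le\delta\sum_aM_a\chi_a$. In case (i), only the value $a$ with $X=\mathbf 1_a$ contributes, and $\E_\QQ\chi_a\le27\,\E X$. In case (ii), we use $\sum_a\chi_a\le27$.\qed

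\section{Proof of Proposition~\ref{prop:bounded}}\label{apx:bounded}
We use three facts repeatedly. First, functions of degree at most $D+6$ have the same mean under $\PP$ and $\QQ$. Second, for $X=X_k$ or $X=X_e$, we have $AX=T_\sigma X$ and $(1-3\sigma)X\le AX\le1$. Third, two distinct links $e,e'$ at a node $k$ either exclude each other or share only the coordinate of $k$. So, under both laws,
\begin{equation}\label{eq:pairs}
\E[X_eX_{e'}]\le p_ep_{e'}/p_k .
\end{equation}

\noindent{\bf Lower bound.} Take $z$ and $\kappa$ from Proposition~\ref{prop:sparse}(a), and define
\[
\hat z_e:=X_e\min\{\kappa_e,[Az_e]_+\},\qquad o_k:=[\hat z(k)-b_k]_+,\qquad m_k:=\sum_{e\ni k}\kappa_ep_e/p_k .
\]
Then $\sum_kp_km_k\le2K\bar S$. Removing the overloads from $\hat z$ shows that $S\ge\sum_er_e\hat z_e-R\sum_ko_k$.

Since $AX_e\le1$, we have $\hat z_e\ge X_eAz_e-[-A(\kappa_eX_e-z_e)]_+$. Also $\E_\QQ[X_eAz_e]=\E[z_eAX_e]$. Lemma~\ref{lem:A}(i) gives
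\[
\E_\QQ\hat z_e\ge(1-3\sigma)\E z_e-27\delta\kappa_ep_e .
\]
We claim that $\E_\QQ o_k\le\gamma p_km_k$, and discuss two cases.
\begin{enumerate}
\item Suppose that $m_k\le\gamma$, and let $Y:=\sum_{e\ni k}\kappa_eX_e$. As $\kappa_e\le b_k$ and $b_k\ge1$,
\[
o_k\le[Y-b_k]_+\le[Y^2-b_kY]_+\le\sum_{e\ne e'}\kappa_e\kappa_{e'}X_eX_{e'},
\]
where the sum is over ordered pairs of links at $k$. By~\eqref{eq:pairs}, $\E_\QQ o_k\le p_km_k^2\le\gamma p_km_k$.
\item Suppose that $m_k>\gamma$, and let $f_k:=b_kX_k-z(k)\in[0,BX_k]$. By linearity of $A$,
\[
\hat z(k)\le\sum_{e\ni k}[Az_e]_+=b_kAX_k-Af_k+\sum_{e\ni k}[-Az_e]_+ .
\]
Lemma~\ref{lem:A}(i) gives $\E_\QQ o_k\le27\delta p_k(B+m_k)\le27\delta(B/\gamma+1)p_km_k\le\gamma p_km_k$.
\end{enumerate}
Altogether,
\[
\E_\QQ[S]\ge\big((1-3\sigma)(1-7\sigma)-27\delta RK-2\gamma RK\big)\bar S\ge(1-13\sigma)\bar S .
\]

\noindent{\bf Upper bound.} Take $H$, $\theta$ and $\beta$ from Proposition~\ref{prop:sparse}(b). Now define
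\[
N_k:=\sum_{e\in H,\,e\ni k}X_e,\quad m_k:=\E N_k/p_k,\quad u_k:=\beta_k-\theta_kX_k,\quad\hat\beta_k:=\theta_kX_k+\min\{1,N_k\}[Au_k]_+ .
\]
Again $\sum_kp_km_k\le2K\bar S$, and $0\le u_k\le RX_k$. A present link $e\notin H$ satisfies $\hat\beta_k+\hat\beta_\ell\ge(1-3\sigma)r_e$. For $e\in H$, put $f_e:=\beta_k+\beta_\ell-r_eX_e\in[0,2R]$. If $X_e=1$, then $\hat\beta_k\ge\theta_k+Au_k\ge A\beta_k$, and likewise at $\ell$. Hence
\[
\hat\beta_k+\hat\beta_\ell\ge r_eAX_e+Af_e\ge(1-3\sigma)r_e-[-Af_e]_+ .
\]
Multiply these inequalities by an optimal flow, which is at most $B$ on each link, and add them:
\begin{equation}\label{eq:weak}
(1-3\sigma)S\le\sum_kb_k\hat\beta_k+B\sum_{e\in H}X_e[-Af_e]_+ .
\end{equation}
By Lemma~\ref{lem:A}(ii), the last term has $\QQ$-mean at most $54\delta BRK\bar S\le\sigma\bar S$.

We claim that $\E_\QQ\hat\beta_k\le\E\beta_k+2R\gamma p_km_k$, and again discuss two cases.
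\begin{enumerate}
\item Suppose that $m_k\le\gamma$. By Lemma~\ref{lem:A}(ii), and because $N_k$ has degree at most $3$,
\[
\E_\QQ\big(N_k[Au_k]_+\big)\le\E[N_kT_\sigma u_k]+27\delta Rp_km_k .
\]
Since $N_k\le1+N_k(N_k-1)$ and $0\le T_\sigma u_k\le R$, inequality~\eqref{eq:pairs} gives $\E[N_kT_\sigma u_k]\le\E u_k+Rp_km_k^2$. The claim follows.
\item Suppose that $m_k>\gamma$. By Lemma~\ref{lem:A}(i), $\E_\QQ[Au_k]_+\le\E u_k+27\delta Rp_k\le\E u_k+R\gamma p_km_k$.
\end{enumerate}
Thus $\E_\QQ\sum_kb_k\hat\beta_k\le(1+5\sigma+4BR\gamma K)\bar S=(1+9\sigma)\bar S$. By~\eqref{eq:weak} and $\sigma\le1/10$,
\[
\E_\QQ[S]\le\frac{1+10\sigma}{1-3\sigma}\,\bar S\le(1+19\sigma)\bar S .
\]
\qed

\section{Proof of Lemma~\ref{lem:weights}}\label{apx:weights}
Fix a scenario and split each vertex $v$ into $b_v$ copies. By total unimodularity, all values in the lemma are values of maximum-weight matchings. Let $\mu(s)$ be the largest size of a matching whose rewards all exceed $s$. For every $s$, the greedy matching has at least $\mu(s)/2$ edges of reward above $s$. Hence $\int_0^\infty\mu\le2S$. As $\mu$ is nonincreasing, $\sum_ma_m\mu(a_m)\le2S/(1-\sigma)\le3S$. The second inequality of the lemma follows by summing
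\[
S[a_{m-1},a_{m+1}]\le a_{m-1}\mu(a_{m-1})+\int_{a_{m-1}}^{a_{m+1}}\mu .
\]
Since $S=\sum_m(S[0,a_{m+1}]-S[0,a_m])$, the first inequality follows once we show that
\begin{equation}\label{eq:swap}
\big|\big(S[0,a_{m+1}]+S[a_{m-1},a_m]\big)-\big(S[0,a_m]+S[a_{m-1},a_{m+1}]\big)\big|\le4a_{m-1}\mu(a_m).
\end{equation}
Call an edge light if its original reward is at most $a_{m-1}$, and heavy if it exceeds $a_m$. The four reward vectors in~\eqref{eq:swap} arise from two binary choices, one affecting only light edges and the other only heavy edges. Each bracket contains two vectors that differ in both choices.

Take optimal matchings for the two vectors in either bracket. Their union, as a multigraph, consists of paths and cycles and has at most $2\mu(a_m)$ heavy edges. From each heavy edge, walk in both directions and mark the first light edge encountered, if any. Deleting the marked edges loses at most $4a_{m-1}\mu(a_m)$, and afterwards no component has both a light and a heavy edge. Exchange the two matchings on the components that contain heavy edges. Evaluated with the two vectors of the other bracket, the new matchings have the same total reward as before the exchange. This proves~\eqref{eq:swap} in both directions.\qed

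\section{Proof of Theorem~\ref{thm:main}}\label{apx:main}
Put $\sigma:=\epsilon/400$ and $R:=\sigma^{-2}$. In Proposition~\ref{prop:bounded}, $1/\delta$ is then polynomial in $B/\epsilon$, so~\eqref{eq:order} implies $t\ge2D(\sigma,\delta)+9$ for a suitable $C$. After division by $a_{m-1}$, both $S[a_{m-1},a_{m+1}]$ and $S[a_{m-1},a_m]$ are instances of~\eqref{eq:transport} whose positive rewards lie in $[1,R]$. The second is at most the first. Let $\Sigma$ be the sum of differences in Lemma~\ref{lem:weights}. Proposition~\ref{prop:bounded} and that lemma give $|\E_\QQ\Sigma-\E\Sigma|\le19\sigma\cdot14\bar S$, and therefore
\[
|\E_\QQ[S]-\bar S|\le266\sigma\bar S+12\sigma\big(\bar S+\E_\QQ[S]\big)\le290\sigma\bar S+12\sigma|\E_\QQ[S]-\bar S| .
\]
Rearranging yields $|\E_\QQ[S]-\bar S|\le300\sigma\bar S\le\epsilon\bar S$.\qed

\section{Proofs of Theorem~\ref{thm:staff} and Proposition~\ref{prop:scen}}\label{apx:cons}
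{\em Proof of Theorem~\ref{thm:staff}:} Let $\QQ\in\mathcal D_t(w,y)$. The product $\PP$ of its marginals lies in $\mathcal D_\infty(w,y)$, and $\sum_jc^{\rm x}_j[\tilde d_j-\tilde w_j]_+$ has the same mean under both laws. By Theorem~\ref{thm:main},
\begin{equation}\label{eq:cost}
|\E_\QQ[V]-\E_\PP[V]|\le\epsilon\,\E_\PP[S]\le\epsilon\,\Gamma\sum_ic^{\rm y}_iy_i .
\end{equation}
Taking the supremum over $\QQ$ gives the bound on $C_t$. Since $V\ge0$, it implies $C_\infty\le C_t\le(1+\epsilon\Gamma)C_\infty$ for every plan, and the statement on minimizers follows.\qed

\noindent{\em Proof of Proposition~\ref{prop:scen}:} We use the construction of Koller and Megiddo~\cite{km}. If coordinate $c$ has $n_c$ values, then $t$-wise independence with the given marginals is expressed by at most $M:=(1+\sum_cn_c)^t$ linear equations in the scenario probabilities. Their coefficients are $0$ or $1$, and their right-hand sides are products of at most $t$ input probabilities. Add the coordinates one at a time. At each step, the product of the current law with the next marginal is feasible for the equations on the coordinates added so far. Replace it by a basic feasible solution supported within its support. This leaves at most $M$ scenarios, with weights of polynomial bit length. Solving~\eqref{eq:transport} in each final scenario and applying Theorem~\ref{thm:main} proves (a).

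For (b), represent the law of a coordinate at each staffing level as a step function of one uniform variable on $[0,1)$. Take as the new coordinate the cell that contains this variable in the common refinement of these step functions. There are polynomially many cells, and their law does not depend on the staffing level. Apply the construction above to the new coordinates. For every plan, the capacities in~\eqref{eq:savings} are functions of them, so~\eqref{eq:cost} applies. Finally, introduce one binary variable for each staffing level of each unit and pool. In each scenario, the demands and attendances are linear in these variables, and the recourse is a linear program.\qed

\section{Proof of Proposition~\ref{prop:lower}}\label{apx:lower}
Take $m$ units, each surely short of one nurse, with $c^{\rm x}_j=1$. Take $2m$ pools of one nurse each, who can serve every unit and attends with probability $1/2$. If $N$ nurses attend, then $S=\min\{N,m\}$. Conditioning $\PP$ on either parity of $N$ gives a $(2m-1)$-wise independent law with density $1\pm(-1)^N$. The second difference of $n\mapsto\min\{n,m\}$ is $-1$ at its kink and zero elsewhere. Summing by parts twice,
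\[
\big|\E_\PP[(-1)^NS]\big|=4^{-m}\binom{2m-2}{m-1}\ge\frac1{8\sqrt m}.
\]
One of the two parities lowers the expected savings by this amount, and $\E_\PP[S]\le m$.\qed

\end{document}
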